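# Safety Margins in Hierarchies of Algorithmic Information: A Sharp Loss of One Derivative for Convex Time-Invariant Properties

Claude

*Autonomous unpublished manuscript*

*Abstract*— Böck, Boche, and Fitzek ordered the digital representations of the weighted *Wiener algebras* and of the $\ell^p$-*spaces* by the properties that an algorithm can verify from them. We ask in which norms a verified property has a *safety margin*, i.e., survives all small perturbations. Reading sequences as Fourier coefficients, we join both hierarchies into one scale of rational levels $\tau\geq-1$. We prove that all convex, time-invariant properties verifiable at level $\tau$ have a margin at level $\sigma$ if and only if $\sigma>\tau+1$. If either hypothesis is dropped, no level suffices. For computably weighted $\ell^r$-norms, $1\le r\le 2$, and $\tau>-1$, the exact condition is that the level-$\tau$ norm of the reciprocal weight is finite and *anti-complex* in the sense of algorithmic randomness. We also classify the critical levels at which properties become verifiable. Within the admissible interval, they are exactly the $\Pi_3$-numbers for convex properties and exactly the $\Pi_4$-numbers in general.

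## I. INTRODUCTION

A *digital twin* represents a physical entity by a finite program, and decisions about the entity are made by analyzing that program. Böck, Boche, and Fitzek [1] identify the *algorithmic information* of a representation with the class of properties that such an analysis can verify. They show that this class grows strictly with the degree of smoothness that the representation of a periodic function certifies, and they obtain a parallel result for the $\ell^p$-spaces. The properties that separate their levels are norm balls.

A twin matches its physical counterpart only approximately. A successful verification is therefore useful only if the property also holds *near* the twin. For an open norm ball this is clear. The present work asks what can be guaranteed for the other properties of a given level, and in which norm the word "near" must be understood.

The corresponding qualitative question has a long history. The theorems of Kreisel, Lacombe, and Shoenfield [2] and of Ceitin [3] imply that *decidable* properties of the computable points of a complete computable metric space are open. Friedberg [4] found a *semi-decidable* property that is not. The closest earlier work is due to Hoyrup and Rojas [5]. They proved that, for semi-decision, a program is as useful as a stream of approximations together with a bound on the Kolmogorov complexity, and they constructed a non-empty semi-decidable set with empty interior. Hoyrup [6] treated subrecursive classes. Such counterexamples are commonly regarded as artificial (see e.g. [7]). To our knowledge, none of this literature measures the failure of openness on a scale of norms, or determines how convexity and symmetry limit it.

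We establish the following results.

- We characterize the bounded sets of perturbations that every convex verifiable property tolerates, by means of an algorithmic variant of the Kolmogorov width. Neither convexity nor time invariance alone guarantees a margin at any level (Theorem 1).
- For properties that are both convex and time-invariant, we determine which computably weighted $\ell^r$-norms, $1\le r\le2$, guarantee a margin (Theorem 2). The answer involves the anti-complex reals of Franklin, Greenberg, Stephan, and Wu [8].
- For the same properties, the loss within the hierarchies of [1] is exactly one level, with the endpoint excluded. This is also the exact price of replacing access to the source code by black-box access (Theorem 3).
- The degrees of smoothness and decay of a single signal lie on the second level of the arithmetical hierarchy of real numbers [1], [9]. The analogous exponent of a *property* lies on the third level in the convex case and on the fourth in general, and both classifications are exact (Theorem 4).

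### A. Notation, Nomenclature and General Remarks

A *signal* is a sequence $f:\mathbb N\to\mathbb C$, which we read as the coefficient sequence of the formal series $\operatorname{Re}\sum_m f(m)e^{\jmath mt}$. All vector spaces are over $\mathbb R$. For periodic functions, one requires $f(0)$ to be real. All proofs below hold with or without this requirement. A *time shift* acts through
$$(T_tf)(m):=e^{\jmath mt}f(m).$$
In particular, it does not shift the index $m$.

We write $e_m$ for the $m$th unit sequence, $|f|$ for the entrywise modulus, and $\langle m\rangle:=\max\{1,m\}$. The *tail* $f_{>N}$ arises from $f$ by setting the entries $0,\dots,N$ to zero. The set $\mathcal D$ consists of the finitely supported signals with entries in $\mathbb Q+\jmath\mathbb Q$. We denote the computable reals by $\mathbb R_\mu$ and abbreviate "recursively enumerable" by "r.e."

A *rate* is a non-increasing computable sequence $\eta:\mathbb N\to\mathbb Q\cap(0,1]$. A sequence $(x_n)_{n\in\mathbb N}\subset[0,\infty]$ is *negligible* if, for every rate $\eta$, we have $x_n\le\eta(n)$ for all sufficiently large $n$. If $(x_n)$ is negligible, so are $(x_{\lfloor n/2\rfloor})$ and $(Ax_n^s)$ for all $A,s>0$.

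## II. MOTIVATION: VERIFIED PROPERTIES AND THEIR MARGINS

We first join the two hierarchies of [1] at their common member $\ell^1$.

**Definition 1** ($\mathbb B^\tau$, $\mathbb B^\tau_\mu$)**.** *A* level *is a rational number $\tau\ge-1$. We set*
$$\|f\|_\tau:=\begin{cases}\sum_m\langle m\rangle^\tau|f(m)|,&\text{if }\tau\ge0,\\[2pt] \|f\|_{\ell^p}\ \text{ with }1/p=1+\tau,&\text{if }-1\le\tau\le0,\end{cases}$$
*and denote the closure of $\mathcal D$ in this norm by $\mathbb B^\tau$. A number $i$ is a* $\tau$-realizer *of $f$ if the $i$th program, on every input $k$, outputs some $q\in\mathcal D$ with $\|f-q\|_\tau\le2^{-k}$. The set of signals that have a $\tau$-realizer is $\mathbb B^\tau_\mu$.*

Up to equivalent norms, $\mathbb B_\mu^\tau$ is the space $\mathbb A^\tau_\mu$ of [1] for $\tau\ge0$, and the space $\ell^p_\mu$ for $\tau\le 0$. The realizers of [1] consist of the coefficients and a modulus for the tails, and they can be translated effectively to and from ours. For $\tau\le\sigma$, we have $|f(m)|\le\|f\|_\tau\le\|f\|_\sigma$, so every $\sigma$-realizer is a $\tau$-realizer.

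As in [1], we compare levels on a common set of signals. Throughout, we fix a level $\omega$, put $\mathbb V:=\mathbb B_\mu^\omega$, and let $\tau$ denote a level with $\tau\le\omega$. The case $\tau=\omega$ is included.

**Definition 2** (Properties)**.** *A* property *is a set $P\subseteq\mathbb V$. We say that $P$*

- *is* $\tau$-verifiable *if there is an r.e. set $W$, called a* verifier*, such that $i\in W\Leftrightarrow f\in P$ whenever $i$ is a $\tau$-realizer of $f\in\mathbb V$;*
- *is* convex *if it is closed under convex combinations with rational coefficients;*
- *is* time-invariant *if $T_tP\subseteq P$ for all $t\in2\pi\mathbb Q$;*
- *has a* margin *in a norm $\|\cdot\|$, which may take the value $\infty$, if for every $f\in P$ there is $\epsilon>0$ such that all $g\in\mathbb V$ with $\|g-f\|<\epsilon$ belong to $P$;*
- *is* black-box verifiable at level $\sigma$ *if $P\cap\mathbb B^\sigma=\mathbb V\cap O$ for an r.e. union $O$ of open balls of $\mathbb B^\sigma$ with centers in $\mathcal D$ and rational radii.*

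The $\tau$-verifiable properties make up the algorithmic information of level $\tau$. As usual, we require nothing of a verifier on numbers that are not realizers. The last notion describes algorithms that may query approximations of a signal but cannot inspect the program that produces them (cf. [5, Theorem 2.1]). Our question is the following.

> **Margin Problem.** *If a property is verifiable at level $\tau$, in which norms must it have a margin?*

One might expect $\|\cdot\|_\tau$ to suffice, at least for a *spectral mask*, which bounds each coefficient separately. However, let $K$ denote prefix-free Kolmogorov complexity, let $\omega\geq 0$, and consider
$$P_K:=\{f\in\mathbb V\mid\forall m.\ |f(m)|<2^{-K(m)}\}.$$
From a $0$-realizer of $f$, we compute an increasing $\nu$ with $\|f_{>\nu(M)}\|_0\le2^{-M-1}$. The sequence $g:=\sum_M|f_{>\nu(M)}|$ is computable and has sum at most one. The coding theorem [10] effectively provides an integer $A$ with $g(m)\le A2^{-K(m)}$ for all $m$. For $m>\nu(A)$, we have $g(m)\ge(A+1)|f(m)|$, so these coefficients automatically satisfy the mask. The finitely many remaining inequalities are semi-decidable.

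Hence, $P_K$ is $0$-verifiable. Since $\sum_m2^{-K(m)}\le1$, no $\epsilon>0$ satisfies $\epsilon/m\le2^{-K(m)}$ for all $m\ge1$. Thus, $P_K$ has no margin even in $\|\cdot\|_1$, which controls a full derivative. Theorem 3 will show that, on the scale of levels, this is the worst case among convex time-invariant properties.

## III. BACKGROUND: PROGRAMS AND KOLMOGOROV COMPLEXITY

For recursion theory, including the recursion theorem with parameters, we refer to [11]. Let $C$ denote plain Kolmogorov complexity with respect to an optimal machine $U$ [10]. We define
$$\mathcal D_n:=\{q\in\mathcal D\mid C(q)\le n\},\qquad L_n:=\operatorname{span}\mathcal D_n,$$
$$\beta(n):=\min\{N\in\mathbb N\mid\forall q\in\mathcal D_n.\ q_{>N}=0\}.$$
The sets $\mathcal D_n$ are uniformly r.e. and have fewer than $2^{n+1}$ elements.

**Lemma 1.** *Let $\psi$ be a partial computable map from $\mathbb N^2$ to $\mathcal D$. There is a computable function $n_0$ such that $\pm\psi(i,n)\in\mathcal D_n$ whenever $n\ge n_0(i)$ and $\psi(i,n)$ is defined. Moreover, $(1/\beta(n))_{n\in\mathbb N}$ is negligible.*

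*Proof (Lemma 1).* We have $C(\pm\psi(i,n))\le2\log_2(i+2)+\log_2(n+2)+O(1)$. For the second claim, take $\psi(i,n)=e_{\lceil1/\eta(n)\rceil}$, where $\eta$ is any rate. □

The next lemma adapts two known arguments. Statement 1 is Markov's lemma (see e.g. [12]), and Statement 2 uses the technique of [5, Lemma 3.1]. We include the proofs because our verifiers need only be correct on $\mathbb V$.

**Lemma 2.** *Let $P$ be $\tau$-verifiable and $f\in P$.*

1) *If $(f_k)_{k\in\mathbb N}\subset\mathbb V$ has a computable sequence of $\tau$-realizers and $\|f_k-f\|_\tau\to0$, then $f_k\in P$ for infinitely many $k$.*
2) *There is a rate $\delta$ such that*
$$\forall n.\ \forall q\in\mathcal D_n.\ \big(\|q\|_\tau<\delta(n)\Rightarrow f+q\in P\big).\tag{1}$$

*Proof (Lemma 2).* Let $W$ be a verifier, and let $(u_k)\subset\mathcal D$ be computable with $\|u_k-f\|_\tau\le2^{-k-1}$.

*Statement 1.* Norms are computable, so we can pass to a computable subsequence that starts beyond any given index and satisfies $\|f_k-f\|_\tau\le2^{-k}$. It then suffices to find one $f_k\in P$.

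By the recursion theorem, there is a program $i$ that acts as follows on input $k$. If $i$ has not entered $W$ within $k$ steps, it outputs $u_k$. If $i$ has entered $W$ at step $s\le k$, it outputs a $2^{-k}$-approximation of $f_s$.

If $i\notin W$, then $i$ realizes $f\in P$, a contradiction. So $i$ enters $W$ at some step $s$. For $k<s$, we have $\|u_k-f_s\|_\tau\le2^{-k-1}+2^{-s}\le2^{-k}$. Thus, $i$ realizes $f_s$, and $f_s\in P$.

*Statement 2.* For every string $z$, we effectively obtain a program $i(z)$ that, on input $k$, outputs $u_k$ if $i(z)$ has not entered $W$ within $k$ steps, and otherwise tries to output $u_k+U(z)$. As before, $i(z)$ enters $W$ at some step $s(z)$, whether or not $U(z)$ is defined. If $U(z)=q\in\mathcal D$ and $\|q\|_\tau<2^{-s(z)}$, then $i(z)$ realizes $f+q\in\mathbb V$, so $f+q\in P$. Take $\delta(n):=\min_{|z|\le n}2^{-s(z)}$. □

## IV. THE MARGINS OF CONVEX PROPERTIES

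In this section, $\overline P$ is the closure of $P$ in $\mathbb B^\tau$, and distances refer to $\|\cdot\|_\tau$. If $P$ is convex, then $\overline P$ is convex in the ordinary sense.

**Lemma 3.** *Let $P$ be convex and $\tau$-verifiable, and let $f\in P$.*

1) *The set $P\cap\mathcal D$ is r.e. and dense in $\overline P$. For each $h\in\mathbb V$, we have $f+\lambda h\in P$ for all sufficiently small rational $\lambda>0$.*
2) *If $h\in\mathbb V$ and $f+2h\in\overline P$, then $f+h\in P$.*
3) *There is a rate $\gamma$ such that $f+h\in\overline P$ whenever $h\in L_n$ and $\|h\|_\tau\le\gamma(n)$.*

*Proof (Lemma 3).*

*Statement 1.* We can compute realizers of the elements of $\mathcal D$, so $P\cap\mathcal D$ is r.e. Density follows from Lemma 2(1), applied to rational approximations of each point of $P$ (cf. [5, Proposition 4.1]). For the last claim, apply Lemma 2(1) to $f+2^{-k}h$ and use convexity.

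*Statement 2.* Put $g:=f+2h$. By searching $P\cap\mathcal D$, we compute $g_k\in P\cap\mathcal D$ with $\|g_k-g\|_\tau<2^{-k}$. By Lemma 2(1), some $f+g-g_k$ lies in $P$. The midpoint of this signal and $g_k$ is $f+h$.

*Statement 3.* From a finite set $F\subset\mathcal D$, we can compute a basis $u_1,\dots,u_d\in\mathcal D$ of its span such that, for all $j$,
$$\|u_j\|_\tau<1\quad\text{and}\quad\operatorname{dist}\big(u_j,\operatorname{span}\{u_l\mid l\neq j\}\big)>1/2.$$
Indeed, Auerbach's lemma [13] provides a basis for which all these norms and distances equal one. Scaling it by $3/4$ and approximating it by rational combinations of $F$ proves existence. A search finds such a basis, since linear independence in $\mathcal D$ is decidable and the displayed quantities are computable.

Apply this to $F=\mathcal D_n$. Every $h=\sum_jc_ju_j\in L_n$ satisfies $|c_j|\le2\|h\|_\tau$, and thus $\sum_j|c_j|\le2^{n+2}\|h\|_\tau$.

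The set $\mathcal D_n$ can be computed from $n$ and the number of halting $U$-programs of length at most $n$. Writing this number and $j$ with exactly $n+1$ bits each also specifies $n$. With $\delta$ from (1), we obtain
$$C(\pm\delta(3n)u_j)\le2n+O(1)\le3n$$
for all $n\geq n_1$, where $n_1$ is a constant. For these $n$, (1) gives $f\pm\delta(3n)u_j\in P$. By convexity, $\gamma(n):=2^{-n'-2}\delta(3n')$ with $n':=\max\{n,n_1\}$ has the required property. □

Physical perturbations need not be computable, so the next definition refers to $\overline P$. By Lemma 3(2), halving $\epsilon$ places every perturbed signal that belongs to $\mathbb V$ in $P$ itself, provided $P$ is convex and $\tau$-verifiable.

**Definition 3** ($w_n$)**.** *Let $S\subset\mathbb B^\tau$ be non-empty and bounded. A property $P$* tolerates *$S$ if for every $f\in P$ there is $\epsilon>0$ with $f+\epsilon S\subseteq\overline P$. The* algorithmic widths *of $S$ are*
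$$w_n(S):=\sup_{h\in S}\operatorname{dist}(h,L_n).$$

The classical Kolmogorov width uses the best subspace of a given dimension. Here, the subspace is spanned by the signals of a given Kolmogorov complexity.

**Theorem 1.**

1) *A non-empty bounded set $S\subset\mathbb B^\tau$ is tolerated by every convex $\tau$-verifiable property if and only if $(w_n(S))_{n\in\mathbb N}$ is negligible.*
2) *There is a convex $\tau$-verifiable property that has a margin in none of the norms $\|\cdot\|_\sigma$.*
3) *There is a time-invariant $\tau$-verifiable property that has a margin in none of the norms $\|\cdot\|_\sigma$.*

*Proof (Theorem 1).*

*Statement 1.* Assume the widths are negligible. Let $P$ be convex and $\tau$-verifiable, let $f\in P$, and take $\gamma$ from Lemma 3(3). Choose $n_1$ such that $w_n(S)\le2^{-n-3}\gamma(n+1)$ for all $n\ge n_1$. For $h\in S$, let $h_n$ be a nearest point in $L_n$. Then,
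$$\|h_{n+1}-h_n\|_\tau\le2^{-n-2}\gamma(n+1)\qquad(n\ge n_1).$$
Since $S$ is bounded, there is $\epsilon\in(0,1]$, independent of $h$, with $2\epsilon\|h_{n_1}\|_\tau\le\gamma(n_1)$. Hence, $\overline P$ contains the signals
$$f+2\epsilon h_{n_1}\quad\text{and}\quad f+2^{n+2}\epsilon(h_{n+1}-h_n),\quad n\ge n_1.$$
Give them the weights $1/2$ and $2^{-n-2}$, respectively, and give the remaining weight to $f$. The resulting convex series converges to $f+\epsilon h$, which therefore lies in $\overline P$.

For the converse, let $\eta$ be a rate and put
$$P_\eta:=\{f\in\mathbb V\mid\forall n.\ \operatorname{dist}(f,L_n)<\eta(n)\}.$$
This property is convex and contains $0$. Given a realizer $i$ of $f$, we compute $\psi(i,n)\in\mathcal D$ at a distance less than $\eta(n)$ from $f$. By Lemma 1, the conditions with $n\ge n_0(i)$ hold automatically. Each remaining condition is semi-decidable, by a search through the rational combinations of elements of $\mathcal D_n$. So $P_\eta$ is $\tau$-verifiable.

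Now use the rate $\eta'(n):=\eta(n)/(n+1)$. If $\epsilon S\subseteq\overline{P_{\eta'}}$, then $w_n(S)\le\eta'(n)/\epsilon\le\eta(n)$ for large $n$.

*Statement 2.* Take $P_\eta$ with $\eta(n)=2^{-n^2}$. It suffices to consider $\sigma\ge0$. Put $N:=2^{n+1}$. Since $|\mathcal D_n|<N$, there is a non-zero real-valued $h\in\mathcal D$, supported in $\{1,\dots,N\}$, with $\sum_mh(m)\operatorname{Re}g(m)=0$ for all $g\in L_n$. For these $g$,
$$N^{-1}\|h\|_0^2\le\sum_mh(m)^2=\sum_mh(m)\operatorname{Re}(h-g)(m)\le\|h\|_0\,\|h-g\|_\tau.$$
Thus, $\operatorname{dist}(h,L_n)\ge N^{-1-\sigma}\|h\|_\sigma$. After a rational rescaling of $h$, a margin $\epsilon$ at $0$ would give $\frac\epsilon2\,2^{-(n+1)(1+\sigma)}\le2^{-n^2}$ for all $n$, which is impossible.

*Statement 3.* We use a variant of [5, Theorem 4.2]. Let $P$ consist of those $f\in\mathbb V$ such that, for every $n$, some $q\in\mathcal D_n\cup\{0\}$ satisfies $|f(0)-q(0)|<4^{-n}$. This property is time-invariant and contains $0$. It is $\tau$-verifiable for the same reason as $P_\eta$. For every $n$, the set $\{x\in\mathbb Q\mid xe_0\in P\}$ is covered by $2^{n+1}$ closed intervals of length $2\cdot4^{-n}$. It is therefore dense in no interval. □

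We now combine the two hypotheses. For a positive sequence $a$ and $r\in[1,2]$, define
$$\|h\|_{a,r}:=\Big(\sum_m|h(m)/a(m)|^r\Big)^{1/r}.$$
These norms include the weighted Wiener norms and the Sobolev norms. Following [8, Definition 1.2], we call a real number *anti-complex* if, for every computable, non-decreasing, unbounded $g:\mathbb N\to\mathbb N$, the string of its first $g(n)$ binary digits after the point has complexity at most $n$ for all sufficiently large $n$.

**Theorem 2.** *Let $a$ be a computable sequence of positive reals and let $r\in[1,2]$. The following statements are equivalent.*

1) *Every convex, time-invariant, $\tau$-verifiable property has a margin in $\|\cdot\|_{a,r}$.*
2) *The sequence $t_n:=\|a_{>\beta(n)}\|_\tau$ is negligible.*

*If $\tau>-1$, they are also equivalent to the following.*

3) *The number $\|a\|_\tau$ is finite and anti-complex.*

*Proof (Theorem 2).*

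*Statement 2 implies Statement 1.* Both statements are unaffected if each entry of $a$ is changed by a factor between one and two. We may thus assume that $a$ is a computable sequence of rationals. Since $t_n\to0$, we have $a\in\mathbb B^\tau$.

For large $n$, the support of some element of $\mathcal D_n$ ends at $\beta(n)$. From this element, we can compute $a-a_{>\beta(n)}$, which therefore has complexity at most $n+O(1)$. Hence, $\operatorname{dist}(a,L_n)\le t_{\lfloor n/2\rfloor}$ for large $n$. Let $S$ consist of $\pm a$ and of all signals $h$ with $h_{>0}=0$ and $|h(0)|\le a(0)$. The latter signals lie in $L_n$ for large $n$, so $(w_n(S))$ is negligible.

Let $P\ne\emptyset$ be convex, time-invariant, and $\tau$-verifiable. Choose $q\in P\cap\mathcal D$ and $N\geq1$ with $q_{>N-1}=0$. Then,
$$c:=\frac1N\sum_{j=0}^{N-1}T_{2\pi j/N}\,q=q(0)e_0$$
belongs to $P$ and is fixed by all time shifts. The set $Q:=\overline P-c$ is closed and convex, and it contains $0$. It is invariant under *all* $T_t$, because these are isometries and $t\mapsto T_tf$ is continuous for each $f\in\mathbb B^\tau$. By Theorem 1, we have $\epsilon S\subseteq Q$ for some $\epsilon>0$.

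Consider $h$ with $\|h\|_{a,2}\le1$, and define the real $L^2$-function
$$k(t):=2\operatorname{Re}\sum_{m\ge1}\frac{h(m)}{a(m)}e^{-\jmath mt}.$$
By Parseval's identity, the mean of $|k|$ over $[0,2\pi]$ is at most $\sqrt2$. Comparing entries, we find that the following Bochner integral in $\mathbb B^\tau$ satisfies
$$\frac1{2\pi}\int_0^{2\pi}k(t)\,T_ta\,dt=h_{>0}.$$
As $Q$ contains $0$ and all $\pm\epsilon T_ta$, it contains $\frac\epsilon2h_{>0}$. It also contains $\frac\epsilon2h(0)e_0$, and thus $\frac\epsilon4h$.

Finally, let $f\in P$. By Lemma 3(1), we have $f':=f+\lambda(f-c)\in P$ for some rational $\lambda>0$. With $\epsilon':=\lambda\epsilon/(4+4\lambda)$, it follows that
$$f+\epsilon'h=\frac1{1+\lambda}f'+\frac\lambda{1+\lambda}\Big(c+\frac\epsilon4h\Big)\in\overline P$$
whenever $\|h\|_{a,2}\le1$. Since $\|\cdot\|_{a,2}\le\|\cdot\|_{a,r}$, Lemma 3(2) shows that every $g\in\mathbb V$ with $\|g-f\|_{a,r}<\epsilon'/2$ lies in $P$.

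*Statement 1 implies Statement 2.* Let $\eta$ be a rate, put $\delta(n):=4^{-n}\eta(n)$, and define
$$b:=\sum_{n=0}^\infty\ \sum_{q\in\mathcal D_n,\ \|q\|_\tau<\delta(n)}|q|,\qquad M_b:=\{f\in\mathbb V\mid\forall m.\ |f(m)|<b(m)\}.\tag{2}$$
The $n$th inner sum has norm at most $2^{1-n}\eta(n)$ and vanishes beyond $\beta(n)$. Thus, $b\in\mathbb B^\tau$ and
$$\|b_{>\beta(n)}\|_\tau\le2^{1-n}\eta(n).\tag{3}$$
The entries of $b$ are uniformly approximable from below. They are positive by Lemma 1, applied to rational multiples of $e_m$ with norms in $(0,\delta(n))$. The mask $M_b$ is therefore convex and time-invariant, and it contains $0$.

To verify $M_b$, we use a realizer $i$ of $f$ to compute $q_n\in\mathcal D$ with $\|f-q_n\|_\tau\le\delta(n)/8$. By Lemma 1, the signal $2(q_{n+1}-q_n)$ occurs in the $n$th inner sum of (2) for all $n\ge n_0(i)$. Every $m$ outside the support of $q_{n_0(i)}$ thus satisfies
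$$|f(m)|\le\sum_{n\ge n_0(i)}|q_{n+1}(m)-q_n(m)|\le b(m)/2<b(m).$$
The finitely many remaining inequalities are semi-decidable, so $M_b$ is $\tau$-verifiable.

Let $\epsilon$ be a margin of $M_b$ at $0$. Testing it on the rational multiples of each $e_m$ gives $\epsilon a\le b$ entrywise. By (3), we obtain $t_n\le\eta(n)$ for large $n$.

*Statements 2 and 3 are equivalent for $\tau>-1$.* If $\alpha:=\|a\|_\tau$ is infinite, both fail. Otherwise, the computable sequence $\alpha_N:=\|a-a_{>N}\|_\tau$ increases to $\alpha$. Put $d_n:=\alpha-\alpha_{\beta(n)}$ and $p:=\max\{1,1/(1+\tau)\}$. Since $t_n^p=\alpha^p-\alpha_{\beta(n)}^p$, we have
$$d_n\le t_n\le(p\alpha^{p-1}d_n)^{1/p}.$$
So Statement 2 holds if and only if $(d_n)$ is negligible.

Assume $(d_n)$ is negligible, and let $g$ be as in the definition of anti-complexity. For large $n$, we have $d_{\lfloor n/2\rfloor}\le2^{-g(n)}$. From $n$ and a suitable element of $\mathcal D_{\lfloor n/2\rfloor}$, we compute $\beta(\lfloor n/2\rfloor)$, and hence $\alpha$ up to an error of $2^{1-g(n)}$. A bounded number of further bits determines the first $g(n)$ digits of $\alpha$. Their complexity is thus at most $n/2+O(\log n)\le n$ for large $n$.

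Conversely, let $\alpha$ be anti-complex and let $\eta$ be a rate. Choose $g$ such that $G_n:=g(\lfloor n/2\rfloor)$ satisfies $2^{1-G_n}\le\eta(n)$. Let $x_n$ be $\alpha$ truncated after $G_n$ digits. From $n$ and $x_n$, a search finds $N$ with $\alpha_N>x_n-2^{-G_n}$. For large $n$, this gives $C(e_N)\le n/2+O(\log n)\le n$. Consequently, $N\le\beta(n)$ and $d_n\le\alpha-\alpha_N\le\eta(n)$. □

Convergence of a series is thus not enough to guarantee a margin. At level $0$, the guarantee holds if $\sum_m a(m)$ is computable. It fails if this sum is Chaitin's halting probability, since Martin-Löf random reals are not anti-complex. It also holds for some uncomputable sums, since there are non-recursive anti-complex r.e. sets (see [8, Section 4] for both facts). For the norms of the hierarchy, the criterion becomes an inequality between levels.

**Theorem 3.** *For every level $\sigma$, the following statements are equivalent.*

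1) *We have $\sigma>\tau+1$.*
2) *Every convex, time-invariant, $\tau$-verifiable property has a margin in $\|\cdot\|_\sigma$.*
3) *Every convex, time-invariant, $\tau$-verifiable property is black-box verifiable at level $\sigma$.*

*Proof (Theorem 3).*

*Statement 1 implies Statement 2.* As $\sigma>0$, we have $\|\cdot\|_\sigma=\|\cdot\|_{a,1}$ for $a(m)=\langle m\rangle^{-\sigma}$. In both cases of Definition 1, $\|a_{>N}\|_\tau=O(N^{\tau+1-\sigma})$. Lemma 1 shows that $(t_n)$ is negligible, and Theorem 2 applies.

*Statement 2 implies Statement 3.* Let $P\neq\emptyset$ be such a property. Fix $c\in P\cap\mathcal D$ and a rational margin $\epsilon$ at $c$. Let $O$ be the union of the open balls of $\mathbb B^\sigma$ with center $(1-\lambda)q+\lambda c$ and radius $\lambda\epsilon$, where $q\in P\cap\mathcal D$ and $\lambda\in\mathbb Q\cap(0,1)$. This union is r.e.

If $f\in\mathbb V$ lies in such a ball, then $f=(1-\lambda)q+\lambda g$ with $g\in\mathbb V$ and $\|g-c\|_\sigma<\epsilon$. Hence, $f\in P$.

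Conversely, let $f\in P\cap\mathbb B^\sigma$. By Lemma 3(1), we have $f':=(f-\lambda c)/(1-\lambda)\in P\cap\mathbb B^\sigma$ for some small rational $\lambda>0$. The margin at $f'$ provides $q\in P\cap\mathcal D$ with $\|q-f'\|_\sigma<\lambda\epsilon$. The corresponding ball contains $f$.

*Statement 3 implies Statement 1.* Let $\sigma\le\tau+1$, and take any mask $M_b$ from (2). We have $b\in\mathbb B^\tau$, whereas $(\langle m\rangle^{-\tau-1})_{m\in\mathbb N}\notin\mathbb B^\tau$. Thus, $\inf_m\langle m\rangle^{\tau+1}b(m)=0$. It follows that there are rational multiples of unit sequences outside $M_b$ with arbitrarily small $\|\cdot\|_\sigma$-norm. Since $0\in M_b$, this property is not black-box verifiable at level $\sigma$. □

For the weighted Wiener algebras, source code is in this sense worth exactly one derivative. For twins represented in $\ell^p$, the condition reads $\sigma>1/p$. In the finite-energy case $p=2$, Theorem 2 with $r=2$ likewise shows that the Sobolev norm of rational order $\sigma$ guarantees a margin for all convex time-invariant verifiable properties if and only if $\sigma>1/2$.

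## V. THE CRITICAL LEVEL OF A PROPERTY

So far, the level was fixed and the property varied. We now fix the property and ask how much information its verification requires. In this section, we assume $\omega>-1$.

**Definition 4** ($\Theta$)**.** *The* critical level *of an $\omega$-verifiable property $P$ is*
$$\Theta(P):=\inf\{\tau\in\mathbb Q\cap[-1,\omega]\mid P\text{ is }\tau\text{-verifiable}\}.$$

Recall that a real number $\theta$ belongs to the class $\Pi_n$ of Zheng and Weihrauch if and only if $\{r\in\mathbb Q\mid r>\theta\}$ is a $\Sigma^0_n$-set, and that these classes increase strictly [9]. We require two lemmas. The first is a converse of Lemma 2(2) for convex properties.

**Lemma 4.** *Let $P$ be convex and $\omega$-verifiable, and let $c\in P\cap\mathcal D$. Then, $P$ is $\tau$-verifiable if and only if some rate $\delta$ satisfies (1) with $f=c$.*

*Proof (Lemma 4).* Necessity is Lemma 2(2). For sufficiency, we translate $P$ so that $c=0$ and consider the Minkowski functional
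$$\mathfrak m(f):=\inf\{\lambda\in\mathbb Q_{>0}\mid f/\lambda\in P\},\qquad f\in\mathbb V.$$
By convexity and Lemma 3(1) at level $\omega$, it is finite and subadditive, and $P=\{f\mid\mathfrak m(f)<1\}$. For $q\in\mathcal D$ and $x\in\mathbb Q$, the relation $\mathfrak m(q)<x$ is semi-decidable.

From a $\tau$-realizer $i$ of $f\in\mathbb V$, we compute $q_n\in\mathcal D$ with $\|f-q_n\|_\tau\le2^{-n-2}\delta(n)$. Lemma 1 and (1), applied to $2^n(q_{n+1}-q_n)$, give
$$\mathfrak m(\pm(q_{n+1}-q_n))\le2^{-n}\qquad(n\ge n_0(i)).$$

For the analysis only, choose a computable sequence $(q'_l)\subset\mathcal D$ with $\|f-q_l'\|_\omega\le4^{-l-1}\delta(l)$. The same argument gives $\mathfrak m(\pm(q'_l-q_l))\le2^{-l}$ for large $l$. For either sign, Lemma 2(1) at level $\omega$ shows that $\pm2^l(f-q'_l)\in P$ for infinitely many $l$. Adding these estimates and letting $l\to\infty$ along those indices, we obtain
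$$\mathfrak m(\pm(f-q_n))\le2^{1-n}\qquad(n\ge n_0(i)).$$
Thus, $|\mathfrak m(f)-\mathfrak m(q_n)|\le2^{1-n}$. It follows that $f\in P$ if and only if $\mathfrak m(q_n)<1-2^{1-n}$ for some $n\ge n_0(i)$, which is semi-decidable from $i$. □

The second lemma uses *singular covers* [14]. Given a rational closed interval and a rational $\epsilon>0$, one can enumerate open rational intervals of total length less than $\epsilon$ that cover all its computable points.

**Lemma 5.** *Let $d\in\{1,2\}$ and let $G\subseteq\mathbb N$ be a $\Pi^0_d$-set. There are uniformly r.e. unions $O_x\supseteq(-\infty,1)$ of open rational intervals, and an algorithm, with the following properties.*

- *If $x\notin G$, then $\mathbb R_\mu\subseteq O_x$.*
- *If $x\in G$, the algorithm computes from $x$ a real number $z_x\in[1,2]\setminus O_x$ to any requested precision.*
- *If $d=1$, each $O_x$ equals $(-\infty,1)$ or $\mathbb R$.*

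*Proof (Lemma 5).* For $d=1$, put $z_x:=1$, and enlarge $(-\infty,1)$ to $\mathbb R$ once $x\notin G$ is detected.

For $d=2$, there is a process, computable from $x$, that emits infinitely many ticks if and only if $x\in G$. Start with $I_0:=[1,2]$. In phase $n$, put the complement of $I_n$ into $O_x$. Then, until the next tick, enumerate into $O_x$ a singular cover for $I_n$ of total length less than half the length of $I_n$. At the tick, choose a non-degenerate rational closed interval $I_{n+1}\subset I_n$, at most half as long, that misses the finitely many intervals enumerated so far.

If there is a last phase, it covers $\mathbb R_\mu$. Otherwise, let $z_x$ be the common point of the intervals $I_n$. □

**Theorem 4.** *Let $\omega>-1$.*

1) *The critical levels of the convex $\omega$-verifiable properties are exactly the numbers in $\Pi_3\cap[-1,\omega]$.*
2) *The critical levels of all $\omega$-verifiable properties are exactly the numbers in $\Pi_4\cap[-1,\omega]$.*

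*In both statements, every value is attained by a time-invariant property.*

*Proof (Theorem 4).*

*Upper bounds.* We have $r>\Theta(P)$ if and only if $P$ is $\tau$-verifiable for some $\tau<r$. It thus suffices to bound the complexity of the set of these levels $\tau$. The empty property is trivial. For non-empty convex $P$, being an index of a rate that satisfies (1) with $f=c$ is a $\Pi_2^0$-condition, uniformly in $\tau$. By Lemma 4, the set of levels is $\Sigma^0_3$.

For arbitrary $P$, fix a verifier $W^*$ at level $\omega$. An r.e. set $W$ is a verifier at level $\tau$ if and only if $i\in W\Leftrightarrow i'\in W^*$ whenever $i$ is a $\tau$-realizer and $i'$ is an $\omega$-realizer of the same signal. The premise is $\Pi_2^0$. It says that both programs are total and that their outputs $q_k,q'_k$ satisfy
$$\max\{\|q'_k-q'_l\|_\omega,\ \|q_k-q'_l\|_\tau\}\le2^{-k}+2^{-l}\quad\text{for all }k,l.$$
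So being a verifier is $\Pi^0_3$, and the set of levels is $\Sigma^0_4$.

*Requirements.* We treat both converses together. Let $d\in\{1,2\}$ and $\theta\in\Pi_{d+2}\cap[-1,\omega]$. There are a computable sequence $(r_l)\subset\mathbb Q$ and a $\Pi^0_{d+1}$-set $R$ with $\{r\in\mathbb Q\mid r>\theta\}=\{r_l\mid l\in R\}$.

Effectively list all triples $(W_j,\tau_j,\rho_j)$ consisting of an r.e. set and two levels $\tau_j<\rho_j\le\omega$. Call $j$ *active* if no $l\le j$ satisfies both $l\in R$ and $r_l\le\rho_j$. This is a $\Sigma^0_{d+1}$-condition, and the following holds.

- (a) If $\rho_j\le\theta$, then $j$ is active.
- (b) For each rational $\tau>\theta$, all but finitely many active $j$ satisfy $\rho_j<\tau$.

There is a $\Pi^0_d$-set $G$ of coded pairs $x=(j,u)$ that contains exactly one pair for each active $j$ and none for the others. To obtain it, let $u$ code the least witness of activity together with the least counterexamples to all smaller candidates.

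*Construction.* Define
$$s_k(f):=\sum_{2^k\le m<2^{k+1}}|f(m)|,\qquad v_k:=2^{-k}\sum_{2^k\le m<2^{k+1}}e_m.$$
Then $s_k(v_k)=1$. For every level $\tau$, using Hölder's inequality if $\tau<0$, we have
$$s_k(f)\le2^{-k\tau}\|f_{>2^k-1}\|_\tau,\qquad\|v_k\|_\tau\le2^{k\tau+\max\{\tau,0\}}.\tag{4}$$

By the recursion theorem, we effectively obtain for each $x=(j,u)$ the following program $i(x)$. On input $n$, it outputs $0$ if $i(x)$ has not entered $W_j$ within $n$ steps. If $i(x)$ enters $W_j$ at step $s$, we call $x$ *triggered* and compute $k_x\ge\max\{x,s\}$ such that
$$\|2y_xv_{k_x}\|_{\tau_j}<2^{-s},\qquad\text{where }y_x:=2^{-\lfloor k_x\rho_j\rfloor}.$$
This is possible by (4), since $\tau_j<\rho_j$. On inputs $n\ge s$, the program tries to output a $2^{-n}$-approximation of $g_x:=z_xy_xv_{k_x}$ at level $\tau_j$, using the algorithm of Lemma 5 for $G$. If $x\in G$ is triggered, $i(x)$ is thus a $\tau_j$-realizer of $g_x\in\mathbb V$. Put
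$$P:=\{f\in\mathbb V\mid s_{k_x}(f)/y_x\in O_x\text{ for all triggered }x\}.$$
This property is time-invariant and contains $0$, and it is convex if $d=1$. The conditions with $x\notin G$ hold for all $f\in\mathbb V$, because $s_k(f)$ is computable.

*Verifiability above $\theta$.* Let $\tau=\omega$ or $\theta<\tau\le\omega$. All but finitely many $x=(j,u)\in G$ satisfy $\rho_j\le\tau$, trivially in the first case and by (b) in the second. Fix $k_*$ larger than $k_x$ for all triggered exceptions.

From a $\tau$-realizer of $f$, compute $k_0\ge k_*$ with $\|f_{>2^{k_0}-1}\|_\tau<1$. For triggered $x\in G$ with $k_x\ge k_0$, (4) gives $s_{k_x}(f)<2^{-k_x\tau}\le y_x$. So only the conditions with $k_x<k_0$ need to be checked. They form a finite list, which we can compute because $k_x\ge\max\{x,s\}$, and each is semi-decidable. Hence, $P$ is $\tau$-verifiable.

*Non-verifiability below $\theta$.* Suppose that $W$ verifies $P$ at a level $\tau<\theta$. Choose $j$ with $W_j=W$, $\tau_j=\tau$, and $\rho_j\le\theta$. By (a), some $x=(j,u)$ lies in $G$. If $x$ is not triggered, then $i(x)\notin W$ realizes $0\in P$, a contradiction. If $x$ is triggered, then $i(x)\in W$ realizes $g_x$, so $g_x\in P$. However, $s_{k_x}(g_x)/y_x=z_x\notin O_x$, which is again a contradiction. Consequently, $\Theta(P)=\theta$. □

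Since $\Pi_3\subsetneq\Pi_4$, there are verification tasks whose critical level is not that of any convex task.

## VI. CONCLUSION

Verifying a property of a digital twin does not by itself protect against a small mismatch between the twin and its physical counterpart. This remains so for convex properties, and for time-invariant ones, however high in the hierarchies of [1] the mismatch is measured. The two hypotheses together restore a margin at every level that exceeds the level of verification by more than one, and spectral masks show that this bound is exact.

Two limitations remain. Our margins are existence statements: we do not claim that their size, or the black-box algorithm of Theorem 3, can be computed from a given verifier. Further, the proof of Theorem 2 uses $r\le2$ in the construction of the kernel $k$, and we have not determined the criterion for $r>2$.
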